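# List-Decodable Estimation of High-Dimensional Laplacian Constrained Gaussian Graphical Models from Nearly √n Inliers among Oblivious Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph can be learned from signals on its nodes by fitting a Gaussian model whose precision matrix is a Laplacian. The available guarantee for trimmed likelihood in this model allows about $\sqrt n$ outliers among $n$ samples. We show that, in high dimension, little more than $\sqrt n$ *inliers* suffice. Suppose that a fraction $\alpha$ of the samples follows the model and that the others are arbitrary but independent of them. Fix $\gamma\in(0,1]$, and let both $n$ and the dimension $p$ be at least $\alpha^{-2-\gamma}\,\mathrm{poly}(\log p,1/\delta)$. We give a polynomial-time algorithm that returns $O(1/\alpha)$ precision matrices, one of which has Stein loss at most $\delta$ per node with probability $0.9$. No sparsity or conditioning is assumed, and the result holds for all walk-summable models. A lower bound for low-degree polynomials gives evidence that efficient algorithms cannot improve the exponent $2$.

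## 1. Introduction

Signals collected on a network need not come from a single graph. A data set may mix many regimes with records that fit no model, and the regime of interest may be rare. This raises the question of how little clean data a graph learning method needs.

With clean data, the Laplacian constrained Gaussian Graphical Model (LCGGM) is learnable from few samples. Ying et al. (2020) analyze non-convex penalties for sparse graphs. Pavez (2022) shows that maximum likelihood has Stein loss $O(\sqrt{\log p/n})$ per node on every connected graph, following related work of Soloff et al. (2020). For contaminated data, Vargas Vieyra (2022) adapts the trimmed likelihood of Yang & Lozano (2015). The stated Frobenius error is of order $p\sqrt{\log p/n}$, for at most about $\sqrt n$ outliers of bounded size.

Once outliers are the majority, one can only ask for a short list that contains a good estimate (Charikar et al., 2017). Let $\alpha$ be the fraction of inliers. For general Gaussians, Ivkov & Kothari (2022) use $p^{\mathrm{poly}(1/\alpha)}$ samples, and Diakonikolas et al. (2023) obtain relative Frobenius error $\mathrm{poly}(1/\alpha)$ from $\tilde O(p^2/\alpha^6)$ samples. These error bounds are dimension-free and allow adaptive outliers, but they require $n\gg p$. Sample sizes polylogarithmic in $p$ are known for sparse means under moment bounds of known scale (Diakonikolas et al., 2022). No such scale is available for an arbitrary weighted graph.

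We give a trimming method that works when $n\le p$ and almost every sample is an outlier. For fixed $\gamma$, it runs in polynomial time and reaches Stein loss $\delta$ per node from
$$O_\gamma\big(n^{(1+\gamma)/2}\,\delta^{-3}\log^7p\big)$$
inliers, provided the outliers are independent of the inliers. The estimate can be rounded to a Laplacian that is accurate in a degree-normalized nuclear norm. The method also learns mixtures of graphs (Maretic & Frossard, 2020) without a separation assumption. Polynomially below $\sqrt n$ inliers, low-degree polynomials fail even to detect the graph. The threshold is thus the one familiar from semirandom planted clique (Buhai et al., 2023).

## 2. Background and Setting

We first describe the class of precision matrices and then the contamination model. Throughout, $C$ denotes an absolute constant whose value may change, and $\Lambda=\log p$.

### 2.1. Graph Laplacian

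Let $L^\star=D-W$ be the Laplacian of a connected weighted graph on $\{0,\dots,p\}$, with degree matrix $D=\operatorname{diag}(d_v)$. If $Y\sim\mathcal N(0,(L^\star)^\dagger)$, then $X=(Y_v-Y_0)_{v=1}^p$ is a nonsingular Gaussian vector. Its precision matrix is $L^\star$ with row and column $0$ deleted.

This matrix belongs to the class $\mathcal W_p$ of positive definite matrices $\sum_e b_eb_e^\top$ in which each vector $b_e$ has at most two nonzero entries. These are the precision matrices of walk-summable models, and they include all positive definite M-matrices (Boman et al., 2005; Malioutov et al., 2006). We work with the whole class.

### 2.2. Problem setup

Let $p\ge2$, $\Theta^\star\in\mathcal W_p$, $\Sigma=(\Theta^\star)^{-1}$ and $P=\mathcal N(0,\Sigma)$. We observe $n$ points of $\mathbb R^p$.

**Assumption 2.1 (oblivious outliers).** There is an unknown set $G\subseteq[n]$ with $|G|\ge\alpha n$. Conditionally on $G$ and on the points outside $G$, the points in $G$ are i.i.d. with law $P$.

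The outliers may be unbounded, dependent on one another, and chosen with knowledge of $\Theta^\star$. Write $P_\Theta=\mathcal N(0,\Theta^{-1})$. The Stein loss per node is
$$\operatorname{St}(\Theta)=\tfrac1p\big[\operatorname{tr}(\Theta\Sigma)-\log\det(\Theta\Sigma)-p\big]=\tfrac2p\,\mathrm{KL}(P\|P_\Theta).$$

For Laplacians, one can find a good candidate by running the estimator of Pavez (2022) on all subsets of $O(\Lambda/\delta^2)$ points from a random subsample. This takes time $p^{O(\delta^{-2}\log(1/\alpha))}$. We seek an exponent that depends on neither $\alpha$ nor $\delta$.

## 3. Robust Estimation with a Vanishing Fraction of Inliers

We present the method first and its guarantees second.

### 3.1. Proposed Method

We fit a Cholesky factor of $\Theta^\star$ by conditional gradient steps (Jaggi, 2013), estimating each gradient robustly in the manner of Prasad et al. (2020). Given $\alpha,\delta\in(0,1/2]$ and $\gamma\in(0,1]$, set
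$$q=\Big\lceil\frac{35\Lambda}{\gamma\log(1/\alpha)}\Big\rceil,\quad \kappa=50\alpha^{-\gamma/5},\quad \rho^2=400\kappa,\quad \beta=24\rho\Lambda,$$
$$M=\lceil\rho^2/\delta\rceil,\quad \omega=\frac{c_0}{M\Lambda^3},\quad m=\lceil\alpha^{-2}\omega^{-4}\rceil,\quad k=\lceil\alpha m/4\rceil,$$
where $c_0$ is a small absolute constant.

**Sampling.** We draw data points uniformly with replacement, and call $m$ draws a *batch*. All draws are made at the outset, in this order:

1. a seed pool of $\lceil10(q+1)/\alpha\rceil$ draws;
2. for each $t=0,\dots,M$, a pilot batch, followed by $O(\Lambda^2)$ batches reserved for trimming;
3. a guide pool and a selector pool, each of $\lceil10/\alpha\rceil$ draws;
4. a final batch.

**Features.** Given $q+1$ *seeds* $y_a$ and a set $S$ of one or two coordinates, let $H_S=\sum_a y_{a,S}y_{a,S}^\top$. The features of $S$ are the entries of $\sqrt{t_0}\,H_S^{-1/2}x_S$, where $t_0=q\,p^{-6/q}/(2e)$. Let $\xi_v(x)\in\mathbb R^{2v-1}$ collect the features of $\{v\}$ and of all $\{w,v\}$ with $w<v$. There are $p^2$ features in total.

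For $\theta=(\theta_v)_{v\le p}$, define a lower triangular matrix and a convex barrier by
$$(B_\theta x)_v=\theta_v^\top\xi_v(x),\qquad \Psi(\theta)=-\tfrac1p\sum_v\log(B_\theta)_{vv}.$$
We put $\Psi=\infty$ unless the diagonal is positive. We use the following inner product and pair of dual norms:
$$\langle\theta,\phi\rangle=\tfrac1p\sum_v\theta_v^\top\phi_v,\quad \|\theta\|^2=\tfrac1p\sum_v\|\theta_v\|_1^2,\quad \|\phi\|_*^2=\tfrac1p\sum_v\|\phi_v\|_\infty^2 .$$

**Projected gradients.** The residual $B_\theta X$ may have directions of very large variance, along which inliers differ as much as outliers do. We remove these directions. Let $\Pi_t$ be the orthogonal projection whose kernel is spanned by the vectors $B_{\theta_s}x$, for $s\le t$ and $x$ in pilot batch $s$. Here $\theta_s$ denotes the $s$th iterate. Put
$$\phi_t(x)_v=\beta^{-1}(\Pi_tB_{\theta_t}x)_v\,\xi_v(x),\qquad \mu_t=\mathbb E_P\phi_t .$$
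Then $\beta\mu_t$ is the gradient at $\theta_t$ of $f_t(\theta)=\frac1{2p}\mathbb E_P\|\Pi_tB_\theta X\|_2^2$.

**Algorithm 1: List-decodable LCGGM learning**

1. Relabel the coordinates by a uniformly random permutation. Set $\mathcal C=\emptyset$.
2. For every choice of $q+1$ seeds from the seed pool and every $x_0$ in the guide pool, start from $\theta_0=0$.
   - For $t=0,\dots,M-1$, compute $\hat\mu_t=\mathrm{Trim}(\phi_t,\phi_t(x_0))$. Let $\tilde\theta$ minimize $\beta\langle\theta,\hat\mu_t\rangle+\Psi(\theta)$ over $\|\theta\|\le\rho$, and set $\theta_{t+1}=\theta_t+\frac2{t+2}(\tilde\theta-\theta_t)$.
   - Add $B_{\theta_M}^\top(\Pi_M+p^{-1}\Pi_M^\perp)B_{\theta_M}$ to $\mathcal C$.
3. Let $u=\log(100p|\mathcal C|)$. For each $x$ in the selector pool, take the $\Theta\in\mathcal C$ of highest likelihood at $x$. Let $\Pi$ be the orthogonal projection whose kernel is spanned by $\Theta^{1/2}y$, for $y$ in the final batch. Output $\Theta^{1/2}(\Pi+e^{-4040u}\Pi^\perp)\Theta^{1/2}$.

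A run of step 2 is dropped if some $H_S$ is singular or Trim returns nothing. All runs share the same batches and random numbers.

**Trimming.** For a matrix $K\succeq0$ indexed by features, let $|K_{vw}|_1$ be the entrywise $\ell_1$ norm of its block $(v,w)$. Define
$$N(K)=\tfrac1p\max\Big\{\sum_v|K_{vv}|_1,\ \Big(\sum_{v,w}|K_{vw}|_1^2\Big)^{1/2}\Big\},\qquad s_K(\psi)=p^{-2}\psi^\top K\psi .$$
Cauchy–Schwarz gives $s_K(\psi)\le N(K)\|\psi\|_*^2$. For $K=\Delta\Delta^\top$ we have $N(K)=\|\Delta\|^2$ and $s_K(\psi)=\langle\Delta,\psi\rangle^2$.

Let $T^0$ be the set of $x\in\mathbb R^p$ whose features all have square at most $12\Lambda$. On $T^0$ we have $\|\phi_t\|_*\le12\Lambda\rho/\beta=1/2$. Let $R=\lceil\log_2p\rceil$, and let $C_0$ be the constant of Lemma A.2.

**Algorithm 2: Trim$(\phi,z)$**

Start with the *cell* $T=T^0$. For each phase $j=0,\dots,\lceil\log_2(16/\alpha)\rceil$, set $S=T$, $\ell=\lfloor2^{-j}m/4\rfloor$ and $\tau=C_0\sqrt{\Lambda/\ell}$. Then, for rounds $i=1,\dots,R+1$:

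1. Take a new batch. If fewer than $2^{-j}m/2$ of its points lie in $T$, abandon this phase and begin the next.
2. If $i=R+1$, return the mean of $\phi$ over the first $\ell$ points of the batch that lie in $T$.
3. Form pairs $(x_a,y_a)$ from the first $2\ell$ points of the batch that lie in $S$. Put $\psi_a=1_T(x_a)1_T(y_a)(\phi(x_a)-\phi(y_a))$.
4. Let $\hat K\succeq0$ maximize the concave function $\frac1\ell\sum_a\min\{1,s_K(\psi_a)\}-(10i-1)\tau N(K)$.
5. Make $\lceil40\Lambda\rceil$ independent *cuts*. For each, draw $U$ uniform on $[0,1]$ and a centered Gaussian linear form $\zeta$ with $\mathbb E\zeta(\psi)^2=s_{\hat K}(\psi)$. Keep in $T$ only those $x$ with $\lfloor\zeta(\phi(x))+U\rfloor=\lfloor\zeta(z)+U\rfloor$.

We count operations on real numbers. Each convex program is solved to additive accuracy $1/p$ by the ellipsoid method.

Semidefinite scores appear in robust sparse estimation (Balakrishnan et al., 2017), and Diakonikolas et al. (2022) apply such scores to differences of pairs. The cuts are the hash functions of Datar et al. (2004), used here to make the run replicable (cf. Impagliazzo et al., 2022). The growing penalty is related to recursive regularization (Allen-Zhu, 2018).

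### 3.2. Theoretical Analysis

Two requirements determine the batch size. The sampling noise $m^{-1/2}$ must be smaller than the inlier mass $\alpha$. The inlier variance left after projection, about $1/(\alpha m)$, must be smaller than $m^{-1/2}$, so that the cuts keep the inliers together. Both requirements read $m\gg\alpha^{-2}$.

**Assumption 3.1.** For a sufficiently large $C_\gamma$ depending only on $\gamma$,
$$\min\{n,p\}\ \ge\ C_\gamma\,\alpha^{-2-\gamma}\,\delta^{-6}\log^{14}p .$$

Assumptions 2.1 and 3.1 are in force in the four lemmas below. They imply that $p$ is as large as we need in terms of $\gamma$, and that
$$M\Lambda^2m\le c_\gamma\,\delta\min\{n,p\},\tag{1}$$
where $c_\gamma$ is as small as we need.

A draw is *fresh* if it is an inlier whose index has not been drawn earlier. Let $\mathcal I$ be the event that:

- at least $\alpha n/2$ inliers are never drawn;
- the seed pool has at least $q+1$ fresh draws, and the other two pools have at least one each;
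- each pilot batch and the final batch have at least $k$ fresh draws.

The *reference run* of step 2 uses the first $q+1$ fresh draws as seeds and calls $\mathrm{Trim}(\phi_t,\mu_t)$. It requires the unknown $\mu_t$, but we will show that it agrees with a run that the algorithm performs.

The first lemma takes the place of a sparsity assumption.

**Lemma 3.2.** *Given $\mathcal I$, with probability at least $0.99-2/p$, every feature of the reference run has variance at most $1$ under $P$, and some $\theta^\star$ satisfies $\|\theta^\star\|\le\rho$, $\Psi(\theta^\star)<\infty$ and $B_{\theta^\star}\Sigma B_{\theta^\star}^\top=I$.*

Let $\mathcal E$ be the intersection of this event with $\mathcal I$. The next lemma takes the place of a condition number bound.

**Lemma 3.3.** *At each step $t$ of the reference run, on $\mathcal E$ and outside an event of probability $2e^{-k/32}$,*
$$\mathbb E_P\,s_K(\phi_t-\mu_t)\le N(K)/k\quad\text{for all }K\succeq0.\tag{2}$$

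**Lemma 3.4.** *Fix a step $t$ of the reference run. Outside an event of probability $C\Lambda^3\omega$, if $\mathcal E$ and (2) hold, then:*

*(i) Trim returns $\hat\mu_t$ with $\|\hat\mu_t-\mu_t\|_*\le C\Lambda\omega$;*

*(ii) its last cell contains the first fresh draw of the guide pool.*

**Lemma 3.5.** *Condition on the drawn indices and on steps 1 and 2 of Algorithm 1. Suppose that $\mathcal I$ holds and that $\mathcal C$ contains a matrix of loss at most $C\delta$. Then, with probability at least $0.97$, some output has loss at most $C'\delta$, where $C'$ depends only on $C$.*

The proofs are in Appendix C. Together the lemmas give the main result.

**Theorem 3.6.** *Let $\Theta^\star\in\mathcal W_p$, $\alpha,\delta\in(0,1/2]$ and $\gamma\in(0,1]$. Under Assumptions 2.1 and 3.1, Algorithm 1, run with a small constant multiple of $\delta$, takes time $p^{O(1/\gamma)}$ and returns at most $\lceil10/\alpha\rceil$ positive definite matrices. With probability at least $0.9$, one of them satisfies $\operatorname{St}(\Theta)\le\delta$.*

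For $p\ge n$, taking $\alpha=\min\{|G|/n,1/2\}$ gives the inlier count stated in the introduction. The list size is optimal up to a constant, since the data may come from $\lfloor1/\alpha\rfloor$ distant models. The outputs need not be Laplacians, but they can be converted into graphs.

**Corollary 3.7.** *In the Laplacian case, a polynomial-time map sends every $\Theta$ with $\operatorname{St}(\Theta)\le\delta\le1/2$ to the Laplacian $\hat L$ of a possibly disconnected graph such that*
$$\big\|D^{-1/2}(\hat L-L^\star)D^{-1/2}\big\|_{\rm nuc}\le C\delta^{1/4}p .$$
*In particular, $|\hat L_{vw}-L^\star_{vw}|\le\delta^{1/8}\sqrt{d_vd_w}$ for all $v,w$ outside a set of at most $C\delta^{1/8}p$ nodes.*

**Corollary 3.8.** *Let $n,p$ satisfy Assumption 3.1. Consider a mixture of centered Gaussians with precision matrices in $\mathcal W_p$ and weights at least $2\alpha$. From $n\lceil\log(10/\alpha)\rceil$ samples, in time $p^{O(1/\gamma)}$, one can compute $O(\alpha^{-1}\log(1/\alpha))$ matrices such that, with probability at least $0.9$, every component is estimated by one of them with loss at most $\delta$.*

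The theorem and its corollaries are proved in Appendix B.

## 4. Computational Limits

Let $p$ be even, and let $P_0=\mathcal N(0,I)$, the LCGGM of the unit star. For a permutation $\pi$ of $[p/2]$, let $P_\pi$ make the pairs $(X_i,X_{p/2+\pi(i)})$ independent, with unit variances and correlation $1/2$. This is the LCGGM of a star plus a matching, with all weights $2/3$.

Under $\mathsf H_0$, the $n$ samples are i.i.d. from $P_0$. Under $\mathsf H_1$, $\pi$ is uniform and the samples are i.i.d. from $(1-\alpha)P_0+\alpha P_\pi$.

**Theorem 4.1.** *Suppose that $r=\log(1/(n\alpha^2))\ge32$. Every polynomial $f$ of the samples of degree at most $\frac r2\log\frac r8$ satisfies*
$$(\mathbb E_{\mathsf H_1}f-\mathbb E_{\mathsf H_0}f)^2\le2\alpha\sqrt n\ \operatorname{Var}_{\mathsf H_0}f .$$

Take $\alpha=n^{-1/2-\gamma}$ with $0<\gamma<1/2$, and $n\le p\le n^{O(1)}$. Then polynomials fail up to a degree of order $\log n\log\log n$. This exceeds the logarithmic degree commonly used as a proxy for polynomial time (Kunisky et al., 2019). Appendix D proves the theorem and shows that list decoding with loss $10^{-4}$ would distinguish the hypotheses.

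This is evidence of hardness, and not a bound against all algorithms. We do not treat outliers that depend on the realized inliers, and we do not claim that the powers of $\delta$ and $\log p$ are optimal.

## References

Allen-Zhu, Z. How to make the gradients small stochastically. *NeurIPS*, 2018.

Balakrishnan, S., Du, S., Li, J., and Singh, A. Computationally efficient robust sparse estimation in high dimensions. *COLT*, 2017.

Boman, E., Chen, D., Parekh, O., and Toledo, S. On factor width and symmetric H-matrices. *Linear Algebra Appl.*, 2005.

Buhai, R.-D., Kothari, P., and Steurer, D. Algorithms approaching the threshold for semi-random planted clique. *STOC*, 2023.

Charikar, M., Steinhardt, J., and Valiant, G. Learning from untrusted data. *STOC*, 2017.

Datar, M., Immorlica, N., Indyk, P., and Mirrokni, V. Locality-sensitive hashing scheme based on p-stable distributions. *SoCG*, 2004.

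Diakonikolas, I., Kane, D., Karmalkar, S., Pensia, A., and Pittas, T. List-decodable sparse mean estimation via difference-of-pairs filtering. arXiv:2206.05245, 2022.

Diakonikolas, I., Kane, D., Lee, J., Pensia, A., and Pittas, T. A spectral algorithm for list-decodable covariance estimation in relative Frobenius norm. arXiv:2305.00966, 2023.

Elimelech, D. and Huleihel, W. Phase transitions in the detection of correlated databases. *ICML*, 2023.

Halko, N., Martinsson, P.-G., and Tropp, J. Finding structure with randomness. *SIAM Review*, 2011.

Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J. Reproducibility in learning. *STOC*, 2022.

Ivkov, M. and Kothari, P. List-decodable covariance estimation. *STOC*, 2022.

Jaggi, M. Revisiting Frank–Wolfe. *ICML*, 2013.

Kunisky, D., Wein, A., and Bandeira, A. Notes on computational hardness of hypothesis testing. *ArXiv*, 2019.

Kyng, R. and Sachdeva, S. Approximate Gaussian elimination for Laplacians. *FOCS*, 2016.

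Malioutov, D., Johnson, J., and Willsky, A. Walk-sums and belief propagation in Gaussian graphical models. *JMLR*, 2006.

Maretic, H. P. and Frossard, P. Graph Laplacian mixture model. *IEEE Trans. Signal Inf. Process. Netw.*, 2020.

Pavez, E. Laplacian constrained precision matrix estimation: Existence and high dimensional consistency. *AISTATS*, 2022.

Prasad, A., Suggala, A., Balakrishnan, S., and Ravikumar, P. Robust estimation via robust gradient estimation. *JRSS B*, 2020.

Soloff, J., Guntuboyina, A., and Jordan, M. Covariance estimation with nonnegative partial correlations. *ArXiv*, 2020.

Vargas Vieyra, M. Robust estimation of Laplacian constrained Gaussian graphical models with trimmed non-convex regularization. *ICML Workshop on Principles of Distribution Shift*, 2022.

Yang, E. and Lozano, A. Robust Gaussian graphical modeling with the trimmed graphical lasso. *NeurIPS*, 2015.

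Ying, J., Cardoso, J. V. de M., and Palomar, D. Nonconvex sparse graph learning under Laplacian constrained graphical model. *NeurIPS*, 2020.

## A. Useful lemmas

The first lemma is the range finder argument of Halko et al. (2011).

**Lemma A.1.** *Let $A\succeq0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. Let $\Pi$ be any random orthogonal projection that annihilates $k\le p$ independent $\mathcal N(0,A)$ vectors.*

*(a) With probability at least $1-2e^{-k/32}$, $\|\Pi A\Pi\|_2\le200\operatorname{tr}(A)/k$.*

*(b) For $r\le k-2$, with probability at least $0.99$, $\operatorname{tr}(\Pi A)\le\big(1+\frac{100r}{k-r-1}\big)\sum_{i>r}\lambda_i$.*

*Proof.* Write $A=V_1V_1^\top+V_2V_2^\top$, where $V_1$ carries the top $r$ eigenvalues. The $k$ vectors are the columns of $V_1\Omega_1+V_2\Omega_2$, with independent standard Gaussian matrices $\Omega_1,\Omega_2$. Hence $\Pi V_1=-\Pi V_2\Omega_2\Omega_1^\dagger$.

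Part (b) follows from Markov's inequality and $\mathbb E\|V_2\Omega_2\Omega_1^\dagger\|_F^2=\|V_2\|_F^2\,r/(k-r-1)$.

For (a), take $r=\lfloor k/4\rfloor$, so that $\|V_2\|_2^2\le4\operatorname{tr}(A)/k$. The standard Gaussian bounds
$$\sigma_{\min}(\Omega_1)\ge\sqrt k-\sqrt r-y,\qquad \|V_2\Omega_2\|_2\le\|V_2\|_F+\|V_2\|_2(\sqrt k+y)$$
each fail with probability at most $e^{-y^2/2}$. With $y=\sqrt k/4$ they give $\|\Pi V_1\|_2^2\le196\operatorname{tr}(A)/k$. ∎

**Lemma A.2.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\psi_1,\dots,\psi_\ell$ be i.i.d. with $\|\psi_a\|_*\le1$, and let $\tau=C_0\sqrt{\Lambda/\ell}$. With probability at least $1-p^{-3}$, their mean is within $\tau$ of $\mathbb E\psi_1$ in $\|\cdot\|_*$, and for all $K\succeq0$,*
$$\Big|\tfrac1\ell\sum_a\min\{1,s_K(\psi_a)\}-\mathbb E\min\{1,s_K(\psi_1)\}\Big|\le\tau N(K).$$

*Proof.* Let $\epsilon_a$ be random signs. The sub-Gaussian maximal inequality gives
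$$\mathbb E_\epsilon\Big\|\sum_a\epsilon_a\psi_{a,v}\psi_{a,w}^\top\Big\|_{\max}^2\le C\Lambda\sum_a\|\psi_{a,v}\|_\infty^2\|\psi_{a,w}\|_\infty^2 .$$
The right sides sum over $v,w$ to at most $C\Lambda\ell p^2$. By Cauchy–Schwarz over blocks, the class $\{s_K:N(K)\le y\}$ has Rademacher complexity at most $Cy\sqrt{\Lambda/\ell}$.

Symmetrization, contraction and McDiarmid's inequality bound the deviation on this class by $y\tau/2$, except with probability $p^{-5y^2}$. Take a union over $y=1,2,4,\dots$. This covers $N(K)\ge1$. When $N(K)\le1$ the minimum is inactive, so the bound follows by homogeneity. For the mean, use the same maximal inequality on $\sum_a\epsilon_a\psi_{a,v}$, followed by symmetrization and McDiarmid's inequality. ∎

**Lemma A.3.** *The event $\mathcal I$ has probability at least $0.98$.*

*Proof.* There are at most $n/10$ draws. Except with probability $e^{-\alpha n/C}$, at most $|G|/2$ of them are inliers. As long as that count is not exceeded, each draw is fresh with conditional probability at least $\alpha/2$. The guide and selector pools therefore each fail with probability at most $e^{-5}$. Chernoff's bound gives $e^{-(q+1)}$ for the seed pool, where $q\ge35$, and $e^{-\alpha m/16}$ for each of the $M+2$ batches. ∎

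## B. Proof of Theorem 3.6 and its corollaries

*Proof of Theorem 3.6.* There are at most $(30/\alpha)^{q+1}\lceil10/\alpha\rceil=p^{O(1/\gamma)}$ runs, and each takes time polynomial in $p$.

Choose $c_0$ so that the exceptional events of Lemmas 3.3 and 3.4, over all $M$ steps, have total probability at most $0.02$. Work on $\mathcal E$ and outside these events.

Let $x_0$ be the first fresh guide. By Lemma 3.4(ii), every cut of the reference run assigns the same integer to $\phi_t(x_0)$ and $\mu_t$. By induction over the cuts, the run with the reference seeds and guide $x_0$ equals the reference run. It therefore suffices to analyze the latter.

Features have variance at most $1$, so $\frac1p\mathbb E_P\|B_\Delta X\|_2^2\le\|\Delta\|^2$ for every $\Delta$. With $\eta=2/(t+2)$, this gives
$$f_t(\theta_{t+1})\le f_t(\theta_t)+\eta\beta\langle\tilde\theta-\theta_t,\mu_t\rangle+2\eta^2\rho^2 .$$
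The choice of $\tilde\theta$ and Lemma 3.4(i) give
$$\beta\langle\tilde\theta,\mu_t\rangle+\Psi(\tilde\theta)\le\beta\langle\theta^\star,\mu_t\rangle+\Psi(\theta^\star)+\varepsilon,\qquad \varepsilon=C\rho\beta\Lambda\omega+1/p\le C\delta .$$
By convexity, $f_t(\theta_t)+\beta\langle\theta^\star-\theta_t,\mu_t\rangle\le f_t(\theta^\star)\le\frac12$. The last inequality holds for every projection, so outliers in the pilot batches cannot affect it. Also $f_{t+1}\le f_t$, because the kernels of the projections increase.

Put $e_t=f_t(\theta_t)+\Psi(\theta_t)-\frac12-\Psi(\theta^\star)$. Since $\Psi$ is convex,
$$e_{t+1}\le(1-\eta)e_t+\eta\varepsilon+2\eta^2\rho^2,$$
where the first term is absent for $t=0$. Induction gives $e_t\le8\rho^2/(t+2)+\varepsilon$ for $t\ge1$. Hence $e_M\le C\delta$.

Let $\Theta$ be the candidate of this run, and let $r\le(M+1)m$ be the rank of $\Pi_M^\perp$. We have $\log\det\Theta=-2p\Psi(\theta_M)-r\Lambda$ and $\log\det\Theta^\star=-2p\Psi(\theta^\star)$. Therefore, by (1),
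$$\operatorname{St}(\Theta)\le2e_M+\rho^2/p+r\Lambda/p\le C\delta .$$
Apply Lemma 3.5 and rescale $\delta$. The failure probabilities total at most $0.02+(0.01+2/p)+0.02+0.03<0.1$. ∎

*Proof of Corollary 3.7.* Let $Ey=(y_v-y_0)_{v\ge1}$, so that $L^\star=E^\top\Theta^\star E$. Put $\tilde\Theta=E^\top\Theta E$, and let $\hat D=\operatorname{diag}(\hat d_v)$ be its diagonal. Define $\hat L$ to minimize $\|\hat D^{-1/2}(L-\tilde\Theta)\hat D^{-1/2}\|_{\rm nuc}$ over Laplacians $L$ with $L_{vv}\le2\hat d_v$. This is a convex program.

Let $\lambda_i$ be the eigenvalues of $\Theta\Sigma$, and let $h(\lambda)=\lambda-1-\log\lambda$. We have $L^\star\preceq2D$ and $|\lambda-1|\le C(\sqrt{h(\lambda)}+h(\lambda))$. Thus
$$\|D^{-1/2}(\tilde\Theta-L^\star)D^{-1/2}\|_{\rm nuc}\le2\sum_i|\lambda_i-1|\le\epsilon p,\qquad\epsilon=C\sqrt\delta .$$
It follows that $F=\{v:\hat d_v/d_v\notin[1/2,2]\}$ satisfies $|F|\le2\epsilon p$ and $\sum_{v\in F}\hat d_v/d_v\le3\epsilon p$.

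Zeroing the rows and columns in $F$ of a matrix $A\succeq0$ changes it by at most
$$2\sqrt{\operatorname{tr}(A_{FF})\operatorname{tr}A}\tag{3}$$
in nuclear norm. This follows from $A=A^{1/2}A^{1/2}$ and Cauchy–Schwarz.

Let $L'$ be the Schur complement of $L^\star$ that eliminates $F$, padded with zeros, or $L'=0$ if $F$ contains every node. It is a feasible Laplacian. Moreover $0\preceq L^\star-L'\preceq2D$, and this difference has rank at most $|F|$. On $F^c\times F^c$, the normalizations by $D$ and $\hat D$ give norms within a factor $2$. Applying (3) to $\hat D^{-1/2}\tilde\Theta\hat D^{-1/2}$ shows that the objective at $L'$, and hence at $\hat L$, is at most $C\sqrt\epsilon\,p$.

This proves the desired bound on $F^c\times F^c$. Applying (3) to $D^{-1/2}\hat LD^{-1/2}$ and $D^{-1/2}L^\star D^{-1/2}$ handles the remaining entries. The entrywise claim follows from Markov's inequality and $|A_{vw}|^2\le|A|_{vv}|A|_{ww}$, where $|A|=(A^2)^{1/2}$ for symmetric $A$. ∎

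*Proof of Corollary 3.8.* Run Algorithm 1 on $\lceil\log(10/\alpha)\rceil$ disjoint blocks of $n$ samples. For a fixed component, each block satisfies Assumption 2.1 with probability at least $0.99$. All blocks fail for that component with probability at most $\alpha/10$. Take a union bound over the components. ∎

## C. Proofs of Lemmas 3.2–3.5

We condition throughout on $G$ and the outliers. Given all drawn indices, the fresh draws and the undrawn inliers are i.i.d. from $P$. Given instead the data and the earlier draws, a new batch is i.i.d. from the empirical distribution $Q$ of the data. We bound each failure probability under one of these two conditionings and then add the bounds.

*Proof of Lemma 3.2.* For a pair $S$, the matrix $\tilde H=\Sigma_S^{-1/2}H_S\Sigma_S^{-1/2}$ is standard Wishart. Thus $1/(\tilde H^{-1})_{ii}\sim\chi^2_q$ and $\operatorname{tr}\tilde H\sim\chi^2_{2q+2}$.

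The bound $\Pr(\chi_q^2\le qy)\le(ey)^{q/2}$ gives $\operatorname{tr}\tilde H^{-1}\le1/t_0$, except with probability $2p^{-3}$. Except with probability $p^{-3}$, we also have
$$\operatorname{tr}\tilde H\le4(q+1)+9\Lambda\le9qp^{1/q}\le\kappa t_0 .$$
Singletons follow by taking principal submatrices. So, with probability at least $1-2/p$, the features of every $S$ have covariance between $I/\kappa$ and $I$. Any linear form $b^\top X$ supported on $S$ is then a combination of these features with coefficients of $\ell_1$ norm at most $(2\kappa\,b^\top\Sigma b)^{1/2}$.

Next, the class $\mathcal W$ is closed under marginalization. To eliminate a coordinate, write each vector that involves it as $b_e=(c_e,a_e)$, where $c_e$ is a scalar and $a_e$ has at most one nonzero entry. These vectors contribute
$$\Big(\sum_ec_e^2\Big)^{-1}\sum_{e<f}(c_fa_e-c_ea_f)(c_fa_e-c_ea_f)^\top$$
to the Schur complement, which again has the required form. We may therefore fix such a decomposition $\Sigma_J^{-1}=\sum_eb_eb_e^\top$ for each $J\subseteq[p]$.

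Let $J$ be an initial segment of the random order, with last element $v$. The standardized residual of $X_v$ given the rest of $X_J$ is
$$\sum_eb_e(v)\,b_e^\top X_J\Big/\Big(\sum_eb_e(v)^2\Big)^{1/2}.$$
By Cauchy–Schwarz, it equals $\theta_v^{\star\top}\xi_v(X)$ for a vector with
$$\|\theta^\star_v\|_1^2\le2\kappa\sum_{e:\,b_e(v)\ne0}b_e^\top\Sigma_Jb_e .$$
We have $\sum_eb_e^\top\Sigma_Jb_e=|J|$, which is Foster's identity in the Laplacian case. Given $J$, the element $v$ is uniform in $J$, and each $e$ involves at most two elements. So the right side has mean at most $4\kappa$. This averaging is as in Kyng & Sachdeva (2016).

Markov's inequality gives $\|\theta^\star\|^2\le400\kappa$ with probability at least $0.99$. The successive residuals are independent standard Gaussians, and each has a positive coefficient on $X_v$. ∎

*Proof of Lemma 3.3.* Let $A=B_{\theta_t}\Sigma B_{\theta_t}^\top$, so that $\operatorname{tr}A\le\rho^2p$. The fresh draws in pilot batch $t$ are independent of $B_{\theta_t}$. Lemma A.1(a) gives $\|\Pi_tA\Pi_t\|_2\le200\rho^2p/k$.

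For a standard Gaussian vector $Z$, we have $\operatorname{Var}(Z^\top A_1^\top A_2Z)\le2\|A_1\|_2^2\|A_2\|_F^2$. Since $\langle\Delta,\phi_t\rangle=(\Pi_tB_{\theta_t}X)^\top B_\Delta X/(\beta p)$,
$$\operatorname{Var}_P\langle\Delta,\phi_t\rangle\le\frac{400\rho^2}{\beta^2kp}\sum_v\Delta_v^\top\operatorname{Cov}(\xi_v)\Delta_v .$$
Both sides are linear in $\Delta\Delta^\top$, so the inequality extends to all $K\succeq0$. The entries of $\operatorname{Cov}(\xi_v)$ lie in $[-1,1]$, so the sum becomes at most $pN(K)$. Finally, $400\rho^2\le\beta^2$. ∎

*Proof of Lemma 3.4.* We drop the index $t$. A cut deletes a point $x$ with probability $\mathbb E\min\{1,|\zeta(\phi(x)-\mu)|\}$. This is at most $s_{\hat K}(\phi(x)-\mu)^{1/2}$. It is at least $0.1$ when $s_{\hat K}(\phi(x)-\mu)>1/8$.

**Step 1: inliers survive.** Comparing $\hat K$ with $K=0$ gives $N(\hat K)\le1/\tau\le\sqrt m$. By (2), a cut deletes expected $P$-mass at most $(\sqrt m/k)^{1/2}\le2\omega$. There are at most $C\Lambda^3$ cuts, and $P(T^0)\ge1-2p^{-4}$. The last cell $T^*$ therefore satisfies
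$$\mathbb E[1-P(T^*)]\le C\Lambda^3\omega .$$
This proves (ii), because a fresh guide is independent of the reference run. By Markov's inequality, we may also assume $P(T^*)\ge1/2$.

The undrawn inliers are independent of the run as well. By Chernoff's bound, we may assume that the set $G^*$ of those in $T^*$ has size at least $\alpha n/8$. By Lemma A.2, the mean $\mu^*$ of $\phi$ over $G^*$ is within $C\sqrt{\Lambda/(\alpha n)}$ of $\mathbb E_P[\phi\mid T^*]$. By (2) with $K=\Delta\Delta^\top$, this conditional mean is within $\sqrt{2/k}$ of $\mu$. Hence
$$\|\mu^*-\mu\|_*\le C\Lambda\omega,\qquad Q(T)\ge\alpha/8\ \text{ for every cell }T.\tag{4}$$

**Step 2: some phase is completed.** In each round, Chernoff's bound gives the following, except with probability $p^{-3}$. If the phase is abandoned, then $Q(T)\le2^{-j}$. Otherwise $Q(T)\ge2^{-j}/4$. By (4), the last phase cannot be abandoned. So Trim returns in some phase $j$, and in that phase
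$$2^{-j}/4\le Q(T^*)\le Q(S)\le2^{1-j}.\tag{5}$$

**Step 3: each round halves a potential.** Fix any phase. Let $T_i$ be its cell after round $i$, with $T_0=S$. For independent $x,y\sim Q(\cdot\mid S)$, define
$$\Gamma_i(K)=\mathbb E\,1_{T_i}(x)1_{T_i}(y)\min\{1,s_K(\phi(x)-\phi(y))\},$$
$$\Phi_i=\sup_{K\succeq0}\big[\Gamma_i(K)-10i\tau N(K)\big].$$
Clearly $\Phi_0\le1$. To apply Lemma A.2 in round $i$, regard the batch as the start of an infinite i.i.d. sequence, whose points in $S$ are i.i.d. from $Q(\cdot\mid S)$. That lemma and the choice of $\hat K$ give, for all $K'\succeq0$,
$$\Gamma_{i-1}(K')-10i\tau N(K')\le\Gamma_{i-1}(\hat K)-(10i-2)\tau N(\hat K)+1/p.\tag{6}$$
Taking $K'=0$ yields
$$8\tau N(\hat K)\le\Phi_{i-1}+1/p.\tag{7}$$

Call $x$ *far* if $s_{\hat K}(\phi(x)-\mu)>1/8$. A far point survives the round with probability at most $0.9^{40\Lambda}\le p^{-4}$. Except with probability $p^{-3}$, the far points of $T_i$ therefore have $Q(\cdot\mid S)$-mass at most $1/p$.

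Two points that are not far have pair score $s_{\hat K}\le1/2$. For such a pair,
$$\min\{1,s_{\hat K}+s_K/2\}\ge\min\{1,s_{\hat K}\}+\tfrac12\min\{1,s_K\}.$$
For every other pair, the left side is at least $\min\{1,s_{\hat K}\}$. Thus
$$\Gamma_{i-1}(\hat K+K/2)\ge\Gamma_{i-1}(\hat K)+\tfrac12\Gamma_i(K)-1/p .$$
Insert $K'=\hat K+K/2$ in (6), use the triangle inequality for $N$, and take the supremum over $K$. Together with (7), this gives
$$\Phi_i\le4\tau N(\hat K)+4/p\le\tfrac12\Phi_{i-1}+5/p .$$
Consequently $\Phi_R\le11/p\le11\tau$ in a completed phase.

**Step 4: the mean.** Consider the phase in which Trim returns, and let $\|\Delta\|\le1$. Step 3 gives $\Gamma_R(\Delta\Delta^\top)\le C\Lambda\tau$, and the minimum is inactive for this matrix. By (5), the variance of $\langle\Delta,\phi\rangle$ under $Q(\cdot\mid T^*)$ is at most $C\Lambda\tau$.

The set $G^*$ has mass at least $2^j\alpha/16$ under this distribution. Let $\bar\mu=\mathbb E_Q[\phi\mid T^*]$. Cauchy–Schwarz gives
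$$\langle\Delta,\bar\mu-\mu^*\rangle^2\le\frac{C\Lambda\tau}{2^j\alpha}\le\frac{C\Lambda^{3/2}}{\alpha\sqrt m}\le C\Lambda^2\omega^2 .$$
Lemma A.2 gives $\|\hat\mu-\bar\mu\|_*\le\tau\le C\sqrt{\Lambda/(\alpha m)}\le C\Lambda\omega$. Together with (4), this proves (i). The $O(\Lambda^2)$ exceptional events of probability $p^{-3}$ fit within the stated bound. ∎

*Proof of Lemma 3.5.* Write $\delta'=C\delta$. We have $\Lambda\le u\le C\Lambda/\gamma$, so $\nu=u/(\delta'p)\le1/2$. Let $x$ be the first fresh selector, and put $Z_\Theta=\log\frac{dP}{dP_\Theta}(x)$.

The negative part of $Z_\Theta$ has mean at most $1$. Hence the good candidate has $\mathbb E(Z_\Theta)_+\le\delta'p$, and $Z_\Theta\le100\delta'p$ with probability at least $0.99$. The same bound then holds for the selected candidate.

For any candidate, let $\lambda_i$ be the eigenvalues of $A=\Theta^{1/2}\Sigma\Theta^{1/2}$. A Gaussian integral gives
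$$\mathbb Ee^{-\nu Z_\Theta}=\exp\Big(-\frac\nu2\sum_ih_\nu(\lambda_i)\Big),\qquad h_\nu(\lambda)=\frac{\log(1-\nu+\nu\lambda)}\nu-\log\lambda\ge0 .$$
If $\sum_ih_\nu(\lambda_i)>202\delta'p$, then $\Pr(Z_\Theta\le100\delta'p)\le e^{-u}$. By a union bound over $\mathcal C$, the selected candidate satisfies $\sum_ih_\nu(\lambda_i)\le202\delta'p$ with probability at least $0.98$.

Recall that $h(\lambda)=\lambda-1-\log\lambda$. We have $h_\nu(1)=0$ and $h_\nu'(\lambda)=h'(\lambda)(1-\nu)/(1-\nu+\nu\lambda)$. Integration gives
$$h_\nu(\lambda)\ge\frac{h(\lambda)}3\quad(\lambda\le1/\nu),\qquad h_\nu(\lambda)\ge\frac{1+\log(\nu\lambda)}{20\nu}\quad(\lambda>1/\nu).$$
So at most $4040u$ eigenvalues exceed $1/\nu$. Call their number $r$. Their sum is at most $e^{4040u}/\nu\le e^{4040u}\delta'p$. The other eigenvalues satisfy $\sum_{i>r}h(\lambda_i)\le606\delta'p$. Since $\lambda\le2h(\lambda)+2$, their sum is $O(p)$.

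Apply Lemma A.1(b) to the fresh draws of the final batch. With probability at least $0.99$, the output $\Theta'$ satisfies
$$p\operatorname{St}(\Theta')\le\sum_{i>r}h(\lambda_i)+\frac{100r}{k-r-1}\sum_{i>r}\lambda_i+e^{-4040u}\operatorname{tr}A+4040\,um .$$
Here we dropped the negative terms $-1-\log\lambda_i$ for $i\le r$. Each remaining term is $O(\delta p)$, by (1) and $k\ge\Lambda^{12}/\delta$. ∎

## D. Proof of Theorem 4.1

*Proof.* Let $\mathsf h_j$ be the orthonormal Hermite polynomials. Mehler's formula gives
$$\frac{dP_\pi}{dP_0}(x)=\sum_{a\in\mathbb N^{p/2}}2^{-|a|}\prod_i\mathsf h_{a_i}(x_i)\,\mathsf h_{a_i}(x_{p/2+\pi(i)}).$$
A term is shared by $\pi$ and $\pi'$ exactly when $a$ is constant on the cycles of $\pi^{-1}\pi'$. The parts of degree $2j$ therefore have inner product $4^{-j}[z^j]F(z)$, where
$$F(z)=\prod_{\text{cycles }c}(1-z^{|c|})^{-1}.$$
This cycle expansion also appears in Elimelech & Huleihel (2023).

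Let $\mathcal L$ be the projection of the likelihood ratio of $\mathsf H_1$ to $\mathsf H_0$ onto polynomials of degree at most $d=\frac r2\log\frac r8$. Then $\|\mathcal L\|_{L^2}^2$ is the series $\mathbb E_{\pi,\pi'}(1+\alpha^2(F-1))^n$, truncated at degree $d/2$ and evaluated at $1/4$. Its coefficients are nonnegative. So, for any $z_s\in(0,1/4]$,
$$\|\mathcal L\|_{L^2}^2-1\le\sum_{s\ge1}(n\alpha^2)^s(4z_s)^{-d}\,\mathbb EF(z_s)^s .$$

For numbers $w_j\ge1$, the cycle index formula expresses $\mathbb E\prod_cw_{|c|}$ as the coefficient of $t^{p/2}$ in $(1-t)^{-1}\exp(\sum_j(w_j-1)t^j/j)$. It is therefore at most $\exp(\sum_j(w_j-1)/j)$.

Take $w_j=(1-z^j)^{-s}$ with $z\le1/4$. Convexity gives $w_j-1\le z^{j-1}(w_1-1)$, and $w_1\le e^{2sz}$. Hence $\mathbb EF(z)^s\le\exp(2e^{2sz})$.

Choose $z_s=\min\{1/4,\log(r/8)/(2s)\}$. Then $\mathbb EF(z_s)^s\le e^{r/4}$ and $(4z_s)^{-d}\le e^{sr/4}$. Therefore
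$$\|\mathcal L\|_{L^2}^2-1\le\sum_{s\ge1}e^{-sr/2}\le2\alpha\sqrt n .$$
Cauchy–Schwarz completes the proof. ∎

**From estimation to testing.** Let $\alpha n\to\infty$ and $\log n=o(p)$. Suppose that an algorithm returns at most $e^{p/100}$ matrices and that, under $\mathsf H_1$, one of them has loss at most $10^{-4}$ for $P_\pi$ with probability $0.9$. Run it on $n$ samples and take $n$ more. Reject $\mathsf H_0$ if some candidate $\Theta$ and some new sample $x$ satisfy $\frac{dP_\Theta}{dP_0}(x)\ge e^{p/20}$.

Under $\mathsf H_0$, Markov's inequality bounds the rejection probability by $ne^{-p/25}=o(1)$.

Under $\mathsf H_1$, some new sample is an inlier with probability $1-o(1)$. At the first such sample, $\log\frac{dP_\pi}{dP_0}$ has mean $\frac p4\log\frac43>0.07p$ and variance $O(p)$. As in the proof of Lemma 3.5, the good candidate satisfies $\log\frac{dP_\pi}{dP_\Theta}\le0.01p$ there with probability at least $0.99$. The test therefore rejects with probability at least $0.89-o(1)$.
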